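\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithmic}
\usepackage{algorithm}

\title{Quantum Periodicity Testing Below and Above Shor's Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Per}{\mathrm{Per}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lVert #1\rVert_{\mathbb{T}}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\maketitle

\begin{abstract}
We study the number of quantum queries needed to test whether a string of length $n$ has period at most $r$, when letters may repeat within a period. Let $\kappa(x)=\log x/\log\log x$, with $\kappa(x)=1$ for $x<16$. For fixed distance $\epsilon\le 1/50$, fixed $\delta>0$ and all $r\le\min\{n/2,n^{1-\delta}\}$, we show that the answer is
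\[
\Theta\Big(\sqrt{\kappa(r)}+\kappa(r^2/n)\Big)
\]
over every alphabet with at least two letters. The condition $r\le\sqrt n$, familiar from Shor's algorithm, therefore marks a transition in the problem itself. For $r=n^{c}$ the complexity is $\Theta(\sqrt{\log n/\log\log n})$ if $0<c\le 1/2$, and $\Theta(\log n/\log\log n)$ if $1/2<c<1$.

We also observe that if injectivity within a period is made part of the property, then $\Omega(r^{1/3})$ queries are necessary. Hence the constant-query periodicity tester of Chakraborty, Fischer, Matsliah, and de Wolf~\cite{CFMW} needs an additional promise on its negative inputs.
\end{abstract}

\tableofcontents

\section{Introduction}

Period finding, the quantum part of Shor's factoring algorithm~\cite{Shor}, is usually presented under two assumptions. The function is injective within a period, and the period is at most about the square root of the size of the domain. Chakraborty, Fischer, Matsliah, and de Wolf~\cite{CFMW} turned period finding into a property testing problem. They kept both assumptions, and remarked that their algorithm depends on each of them.

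In this paper we ask what the two assumptions are worth in queries. Is a constant number of queries still enough when letters may repeat? Does anything happen to the problem when the period passes $\sqrt n$, or is that only the point where continued fractions stop working?

\subsection{Periodicity Testing}

Let $[n]=\{0,\dots,n-1\}$. A string $f:[n]\to\Sigma$ is \emph{$p$-periodic} if $f(x)=f(y)$ whenever $x\equiv y\pmod p$. Let $\Per_p$ be the set of such strings and let $\Per_{\le r}=\bigcup_{p\le r}\Per_p$. A string is \emph{$\epsilon$-far} from a set if at least $\epsilon n$ of its letters must be changed to reach that set. Our problem is:
\begin{quote}
given quantum queries to $f$, decide with probability at least $2/3$ whether $f\in\Per_{\le r}$ or $f$ is $\epsilon$-far from $\Per_{\le r}$.
\end{quote}
Every $p\le r$ has a multiple in $(r/2,r]$, so it is enough to consider periods in that interval. Thus $\Per_{\le r}$ is the property $\mathcal P_{r/2,r}$ of~\cite{CFMW} with injectivity removed.

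The classical problem was studied by Lachish and Newman~\cite{LN}. They found a transition near $r=\log n$, above which polynomially many queries in $r$ are needed. On the quantum side, Hales and Hallgren~\cite{HH} found periods of many-to-one functions by taking the least common multiple of the denominators of Fourier samples. Friedl, Magniez, Santha, and Sen~\cite{FMSS} tested periodicity over a finite group $G$ with $O(\log|G|)$ queries. The quantum OR bound of Harrow, Lin, and Montanaro~\cite{HLM} gives an $O(\log r)$-query tester for $\Per_{\le r}$ (Lemma~\ref{lem:list} below). We know of no better earlier upper bound for this property, and of no earlier superconstant quantum lower bound.

\subsubsection{Testing with Quantum Queries}

Put $\kappa(x)=\log x/\log\log x$ for $x\ge16$, and $\kappa(x)=1$ otherwise. Up to a constant factor, $\kappa(r)$ is the largest number of distinct primes that can divide a period $p\le r$.

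\begin{theorem}\label{thm:upper}
Fix $\epsilon,\delta\in(0,1)$. For every alphabet and all $r\le n^{1-\delta}$, the property $\Per_{\le r}$ can be $\epsilon$-tested with $O\big(\sqrt{\kappa(r)}+\kappa(r^2/n)\big)$ quantum queries.
\end{theorem}

The tester has two parts. If the frequencies of $f$ have small denominators, then a measurement identifies them, and we must decide whether their least common multiple is at most $r$. This resembles junta testing, with prime powers as the variables. We solve it without learning the period (Section~\ref{sec:small}), by adapting the group-testing certificate of Ambainis, Belovs, Regev, and de Wolf~\cite{ABRW}. With unit weights, the subproblem is the union size testing problem recently settled by Bao, Gao, and Yao~\cite{BGY}. We need real weights, because periods $r$ and $r+1$ must be told apart.

If some of the frequencies have large denominators, then a Fourier sample no longer determines a fraction. We show that $O(\kappa(r^2/n)+\log\log r)$ samples still produce a short list that contains an approximate period (Section~\ref{sec:large}).

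\subsubsection{Quantum Lower Bounds}

Both terms in Theorem~\ref{thm:upper} are necessary (see Section~\ref{sec:lower}).

\begin{theorem}\label{thm:lower}
For all $r\le n/2$ and $\epsilon\le1/50$, every quantum $\epsilon$-tester for $\Per_{\le r}$ makes $\Omega\big(\sqrt{\kappa(r)}+\kappa(r^2/n)\big)$ queries, even on binary strings.
\end{theorem}

For the first term we encode a moment-matching construction of~\cite{BGY} in the prime factors of the period. Related lower bounds for juntas and image size appear in~\cite{BKT,KMSS}. The second term has a different source. Cut the string into rows of length somewhat above $\sqrt n$. A period longer than a row then acts as a two-dimensional translation, and we can hide its slope in a Chinese remainder code.

The two terms become comparable when $\log(r^2/n)$ has order $\sqrt{\log n\log\log n}$. In particular, the complexity grows quadratically between $r=\sqrt n$ and $r=n^{1/2+\eta}$, for every fixed $\eta\in(0,1/2)$.

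\subsection{1-1-Periodicity}

Let $\mathcal P_{r/2,r}$ be the set of strings for which there is a $p\in[r/2,r]$ such that $f(x)=f(y)$ \emph{if and only if} $x\equiv y\pmod p$. Theorem~1.4 of~\cite{CFMW} (see also the survey~\cite{MdW}) states that this property has an $O(1)$-query tester when $r=\sqrt n/2$. That tester checks periodicity but not injectivity, and the omission cannot be repaired cheaply (see Section~\ref{sec:oneone}).

\begin{theorem}\label{thm:oneone}
Let $r\le n/2$ be a multiple of $4$, let $|\Sigma|\ge r$ and let $\epsilon\le3/8$. Every quantum $\epsilon$-tester for $\mathcal P_{r/2,r}$ makes $\Omega(r^{1/3})$ queries.
\end{theorem}

The constant-versus-polynomial separation of~\cite{CFMW} remains valid for a promise problem: distinguishing $\mathcal P_{r/2,r}$ from the strings that are far from all of $\Per_{\le r}$. By Theorems~\ref{thm:lower} and~\ref{thm:oneone}, neither of the two properties has a constant-query tester.

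\section{Preliminaries}

Logarithms are to base 2, and $L=\log r$. Implicit constants may depend on $\epsilon$ and $\delta$. We write $e(x)=e^{2\pi ix}$ and $\mathbb T=\mathbb R/\mathbb Z$, and $\tn{\theta}$ is the distance from $\theta$ to the nearest integer. One query prepares the state $\ket f=n^{-1/2}\sum_{x\in[n]}\ket x\ket{f(x)}$.

\subsection{Frequencies and Distance}

For $\theta\in\mathbb T$ let $e_\theta=n^{-1/2}\sum_{x\in[n]}e(\theta x)\ket x$, and let $G_u\subset\mathbb T$ be the set of multiples of $1/u$. The vectors $e_\theta$ with $\theta\in G_u$ span the vectors that are constant on residue classes modulo $u$. Let $\Pi_u$ project the first register onto this span. For $d\le n/2$ put
\[
\Delta_f(d)=\Pr_{x\in[n-d]}[f(x)\ne f(x+d)].
\]
The first part of the next lemma is an analogue of Lemma~2 of~\cite{FMSS}.

\begin{lemma}\label{lem:dist}
$(i)$ If $f$ is $\epsilon$-far from $\Per_u$, then $\norm{\Pi_u\ket f}^2\le1-\epsilon$.
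$(ii)$ If $\Delta_f(d)\ge4\epsilon$ for some multiple $d\le n/2$ of $u$, then $f$ is $\epsilon$-far from $\Per_u$.
\end{lemma}

\begin{proof}
$\norm{\Pi_u\ket f}^2$ is the probability that $f(x)=f(x')$, where $x$ is uniform and $x'$ is uniform in the residue class of $x$. This is at most the probability that $f(x)$ equals a fixed most frequent letter of its class, which gives $(i)$. For $(ii)$, there are at least $2\epsilon n$ unequal pairs, and changing one letter repairs at most two of them.
\end{proof}

We use the two-sided large sieve inequality of Montgomery and Vaughan.

\begin{theorem}[\cite{MV}]\label{thm:sieve}
If distinct points of $\Theta\subset\mathbb T$ are at distance at least $\sigma$, then the Gram matrix of $(e_\theta)_{\theta\in\Theta}$ is within $1/(\sigma n)$ of the identity in operator norm.
\end{theorem}

For $f\in\Per_p$ with $p\le n$ we have
\begin{equation}\label{eq:spec}
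\ket f=\sum_{\theta\in G_p}e_\theta\otimes a_\theta,\qquad a_\theta=\frac1p\sum_{x\in[p]}e(-\theta x)\ket{f(x)}.
\end{equation}
By Parseval's identity, $\nu(\theta)=\norm{a_\theta}^2$ is a probability distribution on $G_p$. We call it the \emph{spectrum} of $f$. Call an integer $u$ \emph{good} for $f$ if $\norm{\Pi_u\ket f}^2\ge1-\epsilon/4$, and put $\gamma=\sqrt\epsilon/30$. A standard perturbation argument for exponential sums gives the following.

\begin{lemma}\label{lem:drift}
If $f\in\Per_p$ and $\nu\{\theta:\dist(\theta,G_u)>\gamma/n\}\le\gamma^2$, then $u$ is good for $f$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:sieve}, $\norm{\sum_\theta c_\theta e_\theta\otimes a_\theta}^2\le2\sum_\theta|c_\theta|^2\nu(\theta)$ for all scalars $c_\theta$. So deleting the distant frequencies from~\eqref{eq:spec} moves $\ket f$ by at most $\sqrt2\gamma$. Move each remaining $\theta$ to a point $\theta+\eta_\theta/n\in G_u$ with $|\eta_\theta|\le\gamma$. This multiplies $e_\theta$ by $\exp(2\pi i\eta_\theta D)$, where $D=\mathrm{diag}(x/n)$ has norm at most 1. Expanding the exponential bounds the total change by $\sqrt2(e^{2\pi\gamma}-1)\le7\sqrt2\gamma$. Hence $\norm{(I-\Pi_u)\ket f}^2\le128\gamma^2<\epsilon/4$.
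\end{proof}

\subsection{Quantum Subroutines}

\begin{lemma}\label{lem:sample}
One query produces a \emph{Fourier sample} $y\in\mathbb T$ with the following property. If $f\in\Per_p$, then for every $K\ge1$ we can couple $y$ with $\theta\sim\nu$ so that $\Pr[\tn{y-\theta}>K/n]=O(1/K+p/n)$.
\end{lemma}

\begin{proof}
Let $m=\lfloor n/2\rfloor$ and choose $b\in[m]$ uniformly. Prepare $m^{-1/2}\sum_{x\in[m]}\ket x\ket{f(b+x)}$ and measure the first register in the Fourier basis of $\mathbb Z_m$. If $b$ were uniform modulo $p$, the cross terms between different frequencies would average to zero. The first register would then be $m^{-1/2}\sum_xe(\theta x)\ket x$ with probability $\nu(\theta)$, and the usual tail bound for phase estimation would apply. The true distribution of $b\bmod p$ is within $O(p/n)$ of uniform.
\end{proof}

\begin{lemma}\label{lem:list}
Given a list $\LL\subseteq\{1,\dots,r\}$, there is a test with $O(\log(2+|\LL|))$ queries that, with probability at least $0.99$, accepts if some $u\in\LL$ is good for $f$ and rejects if $f$ is $\epsilon$-far from $\Per_{\le r}$.
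\end{lemma}

\begin{proof}
Corollary~11 of~\cite{HLM} gives the following test for projectors $\Lambda_1,\dots,\Lambda_N$ on one copy of a state. It accepts with probability at least $1/28$ if some $\Lambda_j$ accepts with probability at least $1/2$. It accepts with probability at most $4N\eta$ if every $\Lambda_j$ accepts with probability at most $\eta$.

Apply it to $\ket f^{\otimes t}$, where $\Lambda_u$ checks that at least $(1-\epsilon/2)t$ of the copies pass $\Pi_u$. For a far string, Lemma~\ref{lem:dist} and the Chernoff bound give $\eta=e^{-\Omega(t)}$. Take $t=O(\log(2+|\LL|))$ and repeat a constant number of times.
\end{proof}

We also use amplitude estimation~\cite{BHMT}, which estimates $\sqrt g$ to within $\xi$ using $O(1/\xi)$ calls to a procedure that succeeds with probability $g$. Applied to each eigenvector of a measurement operator, it gives the following form of gap amplification.

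\begin{theorem}[\cite{MW,NWZ}]\label{thm:eig}
Suppose a unitary circuit with ancillas implements the measurement $\{J,I-J\}$, and let $0<\lambda<1$. Then $O(\lambda^{-1/2})$ uses of the circuit and its inverse implement a measurement with accepting operator $\varphi(J)$, where $\varphi\ge0.99$ on $[0,\lambda/2]$ and $\varphi\le0.01$ on $[\lambda,1]$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:upper}}

Lemma~\ref{lem:list} handles bounded $r$, so assume that $r$ is large. Put
\[
R=\min\{r,\lfloor n/(rL)\rfloor\}\ge1,\qquad X=L(1+r^2/n),
\]
and let $\FF\subset\mathbb T$ be the set of fractions with denominator at most $R$. In the next two lemmas, $p\in(r/2,r]$, and ``far'' means $\epsilon$-far from $\Per_{\le r}$.

\begin{lemma}\label{lem:small}
There is a test with $O(\sqrt{\kappa(r)})$ queries that, with probability at least $5/6$, rejects if $f$ is far and accepts if $f\in\Per_p$ and $\nu(\FF)\ge1-\epsilon/8$.
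\end{lemma}

\begin{lemma}\label{lem:large}
There is a test with $O(\kappa(X))$ queries that, with probability at least $5/6$, rejects if $f$ is far and accepts if $f\in\Per_p$ and $\nu(\FF)<1-\epsilon/8$.
\end{lemma}

Our tester runs both tests and accepts if either one does. Since $\kappa(X)=O(\kappa(r^2/n)+\log L)$ and $\log L=O(\sqrt{\kappa(r)})$, the theorem follows.

\subsection{Small Denominators}\label{sec:small}

We reduce Lemma~\ref{lem:small} to the following statement, which is proved in Section~\ref{sec:union}. For a set $A$ of items with weights $w_d$, write $w(A)=\sum_{d\in A}w_d$.

\begin{lemma}\label{lem:union}
Fix $\epsilon\in(0,1)$ and let $k$ be a sufficiently large real number. Suppose finitely many items have known real weights $w_d\ge1$, and a unitary \emph{sampler} prepares a state whose measurement gives a random set $T$ of items. Then $O(\sqrt k)$ controlled uses of the sampler and its inverse distinguish the following cases with probability at least $0.9$:
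\begin{itemize}
\item \textbf{yes:} some $A$ with $w(A)\le k$ has $\Pr[T\not\subseteq A]\le k^{-2}$;
\item \textbf{no:} every $A$ with $w(A)\le k$ has $\Pr[T\not\subseteq A]\ge\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
For every $p\le r$, distinct points of $\FF\cup G_p$ are at distance at least $1/(rR)$. By Theorem~\ref{thm:sieve}, their Gram matrix is within $1/L$ of the identity. Hence the operators $E_\theta=e_\theta e_\theta^*/(1+1/L)$, for $\theta\in\FF$, sum to at most $I$. Complete them to a measurement with an extra outcome $\perp$, and apply it to the first register of $\ket f$. Let $q$ be the reduced denominator of the outcome, with $q=1$ on outcome $\perp$.

Suppose $f\in\Per_p$. By~\eqref{eq:spec}, the family $((e_\theta^*\otimes I)\ket f)_{\theta\in\FF\cup G_p}$ is the Gram matrix applied to $(a_\theta)$, where $a_\theta=0$ outside $G_p$. It is therefore within $1/L$ of $(a_\theta)$, so
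\begin{equation}\label{eq:yes}
\Pr[q\nmid p]\le L^{-2},\qquad \Pr[\perp]\le1-\nu(\FF)+3/L.
\end{equation}
Suppose instead that $f$ is far. The operator $\sum_{\theta\in\FF\cap G_u}E_\theta$ is at most $I$ and is supported on the range of $\Pi_u$. So Lemma~\ref{lem:dist} gives
\begin{equation}\label{eq:no}
\Pr[q\mid u]\le1-\epsilon+\Pr[\perp]\qquad\text{for all }u\le r.
\end{equation}

\begin{algorithm}[ht]
\caption{(Tests periodicity when the denominators are small.)}\label{alg:small}
\begin{algorithmic}[1]
\STATE estimate $\Pr[\perp]$ to within $\epsilon/20$ with confidence $0.99$; REJECT if the estimate exceeds $\epsilon/5$
\STATE set $z=L^{1/4}$ and draw $\lceil L^{1/3}\rceil$ samples of $q$; let $p_0$ be the part of their least common multiple that consists of primes at most $z$
\STATE take one item $\star$ of weight $1+\log p_0/\log z$, and one item of weight $\log\ell/\log z$ for each prime power $\ell^j\le r$ with $\ell>z$
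\STATE let $T(q)$ consist of $\star$ and the items $\ell^j$ that divide $q$
\STATE apply Lemma~\ref{lem:union} to $T(q)$ with $k=1+L/\log z$ and distance $\epsilon/2$; ACCEPT on ``yes'' and REJECT on ``no''
\end{algorithmic}
\end{algorithm}

The test is Algorithm~\ref{alg:small}. We have $k=\Theta(\kappa(r))$ and $k\le L$, and each use of the sampler costs one query. This gives the query bound.

Let $f\in\Per_p$ with $\nu(\FF)\ge1-\epsilon/8$. By~\eqref{eq:yes}, an accurate estimate passes Line~1, and $p_0\mid p$ with probability $1-o(1)$. In that case $A=T(p)$ has weight at most $1+\log p/\log z\le k$, and $\Pr[T(q)\not\subseteq A]\le L^{-2}\le k^{-2}$.

Let $f$ be far. If an accurate estimate passes Line~1, then $\Pr[\perp]\le\epsilon/4$. Fix a prime $\ell\le z$. By symmetry, a fresh sample contains a higher power of $\ell$ than all the samples of Line~2 with probability at most $L^{-1/3}$. Sum over $\ell$ and apply Markov's inequality. With probability $1-o(1)$ over Line~2, the part of a fresh $q$ made of primes at most $z$ divides $p_0$ except with probability $\epsilon/4$.

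Now let $w(A)\le k$. If $\star\notin A$, then $T(q)\subseteq A$ never holds. Otherwise $u=p_0\prod_{\ell^j\in A}\ell$ is at most $r$, and $T(q)\subseteq A$ implies that the part of $q$ made of primes above $z$ divides $u$. By~\eqref{eq:no},
\[
\Pr[T(q)\subseteq A]\le\Pr[q\mid u]+\epsilon/4\le1-\epsilon/2.
\]
For both kinds of input, the total error is at most $0.11+o(1)<1/6$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:union}}\label{sec:union}

The vectors $\psi_A$ and $\zeta$ below are weighted versions of the certificate in~\cite{ABRW}, and the quantity $W$ is a weighted version of the reciprocal cost in~\cite{BGY}. The tester of~\cite{BGY} selects one scale of probabilities. We use all scales together, in proportions that we first estimate.

Put $g(S)=\Pr[T\cap S\ne\emptyset]$ and $\mu_d=g(\{d\})$. For $s>0$, let $\pi_s$ be the distribution of a set that contains each item $d$ independently with probability $1-e^{-sw_d}$. Such a set avoids $A$ with probability $e^{-sw(A)}$. Let $U_t$ be the union of a Poisson$(t)$ number of independent copies of $T$. The function
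\[
F(t)=\Exp_{S\sim\pi_{1/k}}\big[e^{-tg(S)}\big]=\Exp\big[e^{-w(U_t)/k}\big]
\]
is nonincreasing.

\paragraph{Estimating the scales.}
Let $t_0\in[8k/\epsilon,16k/\epsilon)$ be a power of two, and let $t_i=t_0/2^i$ for $0\le i\le i_*=\log t_0$. Put $\xi_i=1/(100(i+1)^2)$. We compute an estimate $\hat F(t_i)\in[0,1]$ of $F(t_i)$, with error at most $\xi_i$ and failure probability at most $\xi_i$. The map $x\mapsto e^{-tx^2}$ is $\sqrt t$-Lipschitz, so sampling sets $S$ and applying amplitude estimation does this at cost $\sqrt{t_i}\,(i+2)^{O(1)}$. The total cost is $O(\sqrt k)$ and the total failure probability is below $0.02$. Assume from now on that the estimates are accurate.

Answer ``no'' if $\hat F(t_0)<0.3$. This does not happen in the yes case, where $F(t_0)\ge e^{-1}e^{-t_0/k^2}>0.35$. So we may assume $F(t_0)\ge1/4$. For $i<i_*$ and $s>0$ put
\[
H_i=\hat F(t_{i+1})-\hat F(t_i)+3\xi_i,\qquad
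H(s)=\sum_{i<i_*}H_i\min\Big\{st_i,\frac1{st_i}\Big\}^{1/4}.
\]
Then $H_i\ge F(t_{i+1})-F(t_i)+\xi_i$ and $\sum_iH_i\le2$. Consequently, for all $c>0$,
\begin{equation}\label{eq:H}
\int_0^\infty\frac{H(s)}s\,ds\le16,\qquad H(cs)\ge\min\{c,1/c\}^{1/4}H(s),\qquad H(1/t_i)\ge H_i\ge\xi_i.
\end{equation}

\paragraph{The measurement.}
Consider the space of square-integrable functions of pairs $(s,S)$ under the measure $ds\,\pi_s(S)$, and add an orthogonal unit vector $o$. For $w(A)\le k$ define
\[
\psi_A(s,S)=\alpha(s)\,e^{sw(A)}\,\mathbf 1[S\cap A=\emptyset],\qquad \alpha(s)^2=\frac{e^{-sk}H(s)}{1600\,s}.
\]
By~\eqref{eq:H}, $\norm{\psi_A}\le0.1$. Let $P$ project onto the span of the vectors $o+\psi_A$. Let $G$ be multiplication by $g(S)$, with $Go=0$, and put $J=(I-P)+PGP$.

One use of the sampler implements $\{J,I-J\}$. First measure $P$, and output the outcome $J$ if this fails. Otherwise draw $T$, and output $J$ if $T$ meets $S$. All of this takes place in the finite-dimensional span of $o$ and the restrictions of the $\psi_A$ to single values of $S$.

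Apply Theorem~\ref{thm:eig} to the state $o$ with $\lambda=1/(Ck)$, for a large constant $C$, and answer ``yes'' if it accepts. This costs $O(\sqrt k)$.

\paragraph{The yes case.}
Let $A$ be the promised set and $v=o+\psi_A$. We have $g(S)\le k^{-2}$ on the support of $\psi_A$, so $\langle v,Jv\rangle\le k^{-2}$. Thus the component of $v$ on eigenvalues above $\lambda/2$ has norm $o(1)$. The corresponding component of the state $o$ has norm at most $0.1+o(1)$, so we accept with probability at least $0.97$.

\paragraph{The no case.}
Let $B$ be a set of items with $w(B)>k$ and $\mu_d>0$ for all $d\in B$. Define
\[
\zeta(s,S)=\frac1{\alpha(s)}\cdot\frac{w_d}{e^{sw_d}-1}\quad\text{if }S\cap B=\{d\},
\]
and $\zeta=0$ if $|S\cap B|\ne1$. For $w(A)\le k$ we have $w(B\setminus A)>0$, and conditioning on $S\cap A=\emptyset$ gives
\[
\langle\zeta,\psi_A\rangle=\int_0^\infty\sum_{d\in B\setminus A}w_d\,e^{-sw(B\setminus A)}\,ds=1.
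\]
Hence $\langle o,v\rangle=\langle\zeta,v\rangle$ for every $v$ in the range of $P$. By Cauchy--Schwarz,
\[
|\langle o,v\rangle|^2\le N\langle v,Jv\rangle,\qquad\text{where }N=\int_0^\infty\Exp_{\pi_s}[\zeta^2/g]\,ds.
\]
Take $v$ to be the projection of $o$ onto the eigenvalues of $J$ below $\lambda$. It lies in the range of $P$, and we obtain $\norm v^2\le N\lambda$. So if some $B$ has $N=O(k)$, then for large $C$ we accept with probability at most $0.02$.

Put $W=\sum_{d\in B}w_d/\mu_d$, $x=w(B)-k+1/2$ and $\phi(t)=tH(1/t)$. We have $g(S)\ge\mu_d$ when $d\in S$, and $w/(e^{sw}-1)\le e^{-s/2}/s$ for $w\ge1$. Together with~\eqref{eq:H}, this gives
\begin{equation}\label{eq:N}
N\le1600\,W\int_0^\infty\frac{e^{-sx}}{H(s)}\,ds=O\Big(\frac W{\phi(x)}\Big).
\end{equation}
Also by~\eqref{eq:H}, $c^{3/4}\phi(t)\le\phi(ct)\le c^{5/4}\phi(t)$ for $c\ge1$. It remains to choose $B$, which we do in three steps.

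First, some set $A^*$ has $w(A^*)\le3k$ and $\Pr[T\not\subseteq A^*]<\epsilon/2$. If not, then each new sample enlarges a union of weight at most $3k$ with probability at least $\epsilon/2$. Since $t_0\epsilon/2\ge4k$, we would get $w(U_{t_0})>3k$ with probability $1-o(1)$. This contradicts $F(t_0)\ge1/4$.

Second, for each $i<i_*$,
\begin{equation}\label{eq:profile}
w\big(\{d\in A^*:1/t_i\le\mu_d\le2/t_i\}\big)=O(kH_i).
\end{equation}
To see this, let $t=t_{i+1}$ and let $U,U'$ be independent copies of $U_t$. Using $1-e^{-y}\ge y/4$ on $[0,3]$, we get
\begin{align*}
H_i\ge F(t)-F(2t)&=\Exp\Big[e^{-w(U)/k}\big(1-e^{-w(U'\setminus U)/k}\big)\Big]\\
&\ge\frac1{4k}\sum_{d\in A^*}w_d\Pr[d\in U']\;\Exp\Big[e^{-w(U)/k}\mathbf 1[d\notin U]\Big]\\
&\ge\frac{F(t)}{4k}\sum_{d\in A^*}w_d\,(1-e^{-t\mu_d})\,e^{-t\mu_d}.
\end{align*}
The last line holds because conditioning on $d\notin U$ deletes the Poisson samples that contain $d$, which can only shrink $U$. As $F(t)\ge1/4$, this proves~\eqref{eq:profile}.

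Third, order $A^*$ by decreasing $\mu_d$. Let $A_0$ be the longest prefix of weight at most $k$, and let $d_1,d_2,\dots$ be the remaining items. There are at most $3k$ of them, and
\[
\sum_j\mu_{d_j}\ge\Pr[T\not\subseteq A_0]-\Pr[T\not\subseteq A^*]>\epsilon/2.
\]
In particular $\mu:=\mu_{d_1}\ge\epsilon/(6k)>1/t_0$. The indices $j<\epsilon/(4\mu)$ contribute at most $\epsilon/4$ to the sum, and $\sum_{j\le3k}j^{-3/4}\le4(3k)^{1/4}$. So some $j\ge\epsilon/(4\mu)$ satisfies
\[
\mu_{d_j}\ge\frac\epsilon{16}\,j^{-3/4}(3k)^{-1/4}.
\]
Take $B=A_0\cup\{d_1,\dots,d_j\}$. Then $j/2\le x\le t_0$.

By~\eqref{eq:profile}, the items of $A_0\cup\{d_1\}$ contribute to $W$ at most
\[
O(k)\sum_{i<i_*:\,t_i\le2/\mu}\phi(t_i)=O\big(k\phi(2/\mu)\big)=O\big(k\phi(x)\big),
\]
where we used $x\ge\epsilon/(8\mu)$. The other items of $B$ have total weight at most $x$, so they contribute at most $x/\mu_{d_j}$. By~\eqref{eq:H}, $H(1/x)\ge(x/t_0)^{1/4}/100=\Omega((j/k)^{1/4})$. Therefore
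\[
\frac{x}{\mu_{d_j}\phi(x)}=\frac1{\mu_{d_j}H(1/x)}=O(\sqrt{jk})=O(k).
\]
Now~\eqref{eq:N} gives $N=O(k)$, as required. \qed

\subsection{Large Denominators}\label{sec:large}

We now prove Lemma~\ref{lem:large}. If $R=r$, then every string in $\Per_{\le r}$ has $\nu(\FF)=1$ and the test can simply reject. So assume $R<r$, which implies $r/R\le2X$.

Let $t=\lceil C\kappa(X)\rceil$ for a large constant $C$, and let $K=t^3$. Both are polylogarithmic in $n$. Put $s=\lceil2/\delta\rceil+1$ and $Z=(sn)^{\delta/2}$. Siegel's lemma says that any integers $u_1,\dots,u_s\in[1,r]$ satisfy a relation
\begin{equation}\label{eq:siegel}
\sum_iz_iu_i=0,\qquad z\in\mathbb Z^s\setminus\{0\},\qquad \norm z_\infty\le(sr)^{1/(s-1)}\le Z.
\end{equation}
Note that $Zr/n=O(n^{-\delta/2})$.

\begin{algorithm}[ht]
\caption{(Tests periodicity when some denominators are large.)}\label{alg:large}
\begin{algorithmic}[1]
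\FOR{$\lceil50/\epsilon\rceil$ rounds}
\STATE draw Fourier samples $y_0,\dots,y_t$, represented by real numbers
\STATE for each $u\in(r/2,r]$ let $\xi(u)=(y_j-c_j/u)_{j=0}^t$, where $c_j$ is an integer nearest to $uy_j$
\STATE set $\mathcal U=\{u:\norm{\xi(u)}_\infty\le K/n\}$
\STATE choose a maximal subset of $\mathcal U$ whose vectors $\xi(u)$ are pairwise more than $1/(Kn)$ apart in $\norm\cdot_\infty$, and add it to the list $\LL$ (initially empty)
\ENDFOR
\STATE run the test of Lemma~\ref{lem:list} on $\LL$
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:list}, Algorithm~\ref{alg:large} rejects far strings with probability at least $0.99$.

To count queries, take any $u_1,\dots,u_s\in\mathcal U$ and a relation~\eqref{eq:siegel}. Each coordinate of $\sum_iz_iu_i\xi(u_i)$ is an integer, because the terms in $y_j$ cancel. Its absolute value is at most $sZKr/n<1$, so it is zero. Thus the vectors $\xi(u)$ with $u\in\mathcal U$ span a space of dimension less than $s$. By a volume argument, each round adds at most $(2K^2+1)^s$ entries to $\LL$. The algorithm therefore makes $O(t)$ queries.

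For completeness, say that $u\in(r/2,r]$ \emph{fits} $\theta$ if $\dist(\theta,G_u)\le1/(Kn)$, and that $u$ \emph{misses} $\theta$ if $\dist(\theta,G_u)>\gamma/n$. The next lemma says that few frequencies can impose independent constraints on a period.

\begin{lemma}\label{lem:star}
Let $\theta_0$ be a fraction with reduced denominator $q\in(R,r]$. Let $\theta_1,\dots,\theta_m\in\mathbb T$ with $m\le t+1$. Suppose that for each $i\ge1$, some $u_i\in(r/2,r]$ misses $\theta_i$ and fits every $\theta_j$ with $0\le j\le m$ and $j\ne i$. Then $m\le C_0\kappa(X)$ for sufficiently large $r$, where $C_0$ depends only on $\delta$.
\end{lemma}

We first finish the proof of Lemma~\ref{lem:large}, using the leave-one-out argument for disagreement regions from learning theory (see~\cite{Han}). Let $f\in\Per_p$ with $\nu(\FF)<1-\epsilon/8$, and consider one round. By Lemma~\ref{lem:sample}, there are independent $\theta_0,\dots,\theta_t\sim\nu$ such that, with probability $1-o(1)$, all $\tn{y_j-\theta_j}\le K/n$. In that event $p\in\mathcal U$, and $\theta_j$ is the point of $G_p$ nearest to $y_j$. By maximality, some listed $u$ has $\norm{\xi(u)-\xi(p)}_\infty\le1/(Kn)$. This $u$ fits $\theta_0,\dots,\theta_t$.

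With probability above $\epsilon/8$ we have $\theta_0\notin\FF$. Fix such a $\theta_0$. Let $M$ be the set of frequencies missed by some $u$ that fits $\theta_0,\dots,\theta_t$. Draw one more sample $\theta_{t+1}\sim\nu$. By Lemma~\ref{lem:star}, at most $C_0\kappa(X)$ indices $i\in\{1,\dots,t+1\}$ have the property that some $u$ misses $\theta_i$ and fits all the other samples. By symmetry,
\[
\Exp[\nu(M)]=\Pr[\theta_{t+1}\in M]\le\frac{C_0\kappa(X)}{t+1}\le\frac{\gamma^2}{100}
\]
if $C$ is large enough. So with probability at least $0.99$ we have $\nu(M)\le\gamma^2$. Lemma~\ref{lem:drift} then shows that every $u$ that fits $\theta_0,\dots,\theta_t$ is good.

Each round therefore lists a good $u$ with probability at least $\epsilon/10$. The algorithm accepts with probability at least $0.99-e^{-5}>5/6$. \qed

\subsubsection{Proof of Lemma~\ref{lem:star}}

Put $\rho=r/(Kn)$, $A=\lceil\sqrt{\log X}\rceil\le t$ and $\beta_i=u_i\theta_i$. The hypotheses give $\tn{u_i\theta_j}\le\rho$ for $j\ne i$, and
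\[
\tn{\beta_i}>\gamma K\rho/2>mA\rho.
\]
Multiplying an integer relation by $\theta_j$ shows that
\begin{equation}\label{eq:rel}
\sum_iz_iu_i=0\quad\Longrightarrow\quad\tn{z_j\beta_j}\le m\norm z_\infty\rho\quad\text{for all }j\ge1.
\end{equation}
Call $i$ \emph{long} if $\tn{a\beta_i}>mA\rho$ for all integers $1\le a<A$, and \emph{short} otherwise.

Suppose there are $m'$ long indices. By~\eqref{eq:rel}, the $A^{m'}$ sums $\sum_{i\text{ long}}a_iu_i$ with $0\le a_i<A$ are distinct. Each is an integer $v\in[0,mAr]$ with $\tn{v\theta_0}\le mA\rho$. Among any $q$ consecutive integers, at most $2qmA\rho+1$ satisfy the last inequality. Since $r/q\le2X$ and $q\rho\le X$, we obtain
\[
A^{m'}\le\Big(\frac{mAr}q+1\Big)(2qmA\rho+1)\le(3mAX)^2.
\]
For large $r$ we have $m,A\le X$. Hence $m'=O(\kappa(X))$, with an absolute constant.

If $i$ is short, then $\beta_i$ is within $mA\rho$ of a reduced fraction $b_i/a_i$ with $a_i<A$. Here $a_i\ge2$, because $\tn{\beta_i}>mA\rho$. Suppose that $s$ short indices share a denominator $a$. Take a relation~\eqref{eq:siegel} among their $u_i$, and divide it by the greatest common divisor of its coefficients. By~\eqref{eq:rel}, each of these indices $j$ satisfies
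\[
\tn{z_jb_j/a}\le mZ\rho+ZmA\rho<1/A.
\]
This forces $a\mid z_j$ for all of them, a contradiction. So there are at most $sA=O(\kappa(X))$ short indices. \qed

\section{Quantum Lower Bounds for Testing Periodicity}\label{sec:lower}

Here we prove Theorem~\ref{thm:lower}. Section~\ref{sec:lb1} gives $\Omega(\sqrt{\kappa(r)})$ for large $r\le n^{0.55}$. Section~\ref{sec:lb2} gives $\Omega(\kappa(r^2/n))$ whenever $r\le n/2$ and $r^2/n$ is large; this dominates the first term when $r>n^{0.55}$. For bounded $r$ it suffices that some string is far. The string $0^{\lfloor n/2\rfloor}1^{\lceil n/2\rceil}$ is far by Lemma~\ref{lem:dist}$(ii)$, applied to a multiple $d\in(n/4,n/2]$ of the candidate period.

For a prime $\ell\ge11$, let $\chi_\ell:\mathbb Z\to\{0,1\}$ indicate the nonzero squares modulo $\ell$. Its density lies in $[1/3,1/2]$. For $\ell\nmid u$, the Legendre symbol identity $\sum_{x\bmod\ell}\big(\frac{x(x+u)}\ell\big)=-1$ gives
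\begin{equation}\label{eq:chi}
1/3\le\Pr_{x\bmod\ell}[\chi_\ell(x)\ne\chi_\ell(x+u)]\le2/3.
\end{equation}
Residues modulo distinct primes are independent. Also, an XOR of independent bits equals 1 with probability at least $1/3$ if one of the bits has mean in $[1/3,2/3]$.

Finally, we use the basic fact behind the polynomial method~\cite{BBCMW}. The acceptance probability of a $Q$-query algorithm is a sum of functions that each depend on at most $2Q$ letters.

\subsection{Many Prime Factors}\label{sec:lb1}

We use a random matrix with moment-matched column probabilities, as in the junta lower bound of~\cite{BGY}. Put $Y=L^2$, and let $K$ be the largest integer with $K^2(2Y)^{3K/5}\le r$. Then $K=\Theta(\kappa(r))$ and $\log r/\log Y=(3/5+o(1))K$. Choose distinct primes $\ell_1,\dots,\ell_K\in[Y,2Y]$, and put $N=K^2$ and $Q=\lfloor\sqrt K/4\rfloor$.

We need two distributions on $[0,1]$ whose first $d=2Q$ moments agree. Consider the two grids
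\[
\{\pi j/d:j\in[2d]\}\qquad\text{and}\qquad\{\pi(j+1/2)/d:j\in[2d]\}.
\]
Averaging over either grid gives the exact mean of any trigonometric polynomial of degree below $2d$. Give a grid point $\phi$ the probability $|\sum_{j\in[d]}e^{ij\phi}|^2/(2d^2)$, and output $\lambda=\sin^2(\phi/2)$. The two resulting distributions agree on all polynomials in $\lambda$ of degree at most $d$. Under the first, $\lambda=0$ with probability $1/2$. Under the second, always $\lambda\ge1/(2d)^2\ge1/K$.

Draw $\lambda_1,\dots,\lambda_K$ independently from one of the two distributions. For each $y\in[N]$, form a set $S_y$ that contains each $j$ independently with probability $\lambda_j$. Define
\[
f(Nx+y)=\bigoplus_{j\in S_y}\chi_{\ell_j}(x).
\]
Each letter depends on only one set $S_y$. So the acceptance probability of a $Q$-query algorithm, averaged over the sets, is a polynomial of degree at most $d$ in each $\lambda_j$. Its expectation is thus the same under both distributions.

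Under the first distribution, with probability $1-o(1)$ at most $3K/5$ of the $\lambda_j$ are nonzero. Then $f$ has a period of size at most $N(2Y)^{3K/5}\le r$.

Under the second, a fixed set of at least $K/3$ indices meets each $S_y$ with probability at least $1-e^{-1/3}>0.28$. By Hoeffding's inequality and a union bound over at most $2^K$ sets, with probability $1-o(1)$ every such set meets at least $N/4$ of the $S_y$. Any $u\le r$ is divisible by at most $2K/3$ of the primes. So for at least $N/4$ values of $y$, some $j\in S_y$ has $\ell_j\nmid u$.

The product of all the primes is at most $r^{5/3}\le n^{0.92}=o(n/N)$, so $x$ is almost uniform modulo this product. Hence~\eqref{eq:chi} gives $\Delta_f(Nu)\ge1/12-o(1)$ for all $u\le r$. By Lemma~\ref{lem:dist}$(ii)$, $f$ is $(1/50)$-far from $\Per_{\le r}$. A tester therefore needs more than $Q=\Omega(\sqrt{\kappa(r)})$ queries.

\subsection{Periods Above the Threshold}\label{sec:lb2}

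Let $D=r^2/n$ be large; in this section $o(1)$ refers to $D\to\infty$. Put
\[
K=\lceil\log D\rceil,\quad Q=\Big\lfloor\frac{\log D}{100\log K}\Big\rfloor,\quad M=K^4,\quad w=\lceil\sqrt n\rceil,\quad W=M^Qw,\quad P=KW.
\]
Then $Q=\Theta(\kappa(D))$ and $\sqrt n\le P\le D^{0.05}\sqrt n$. Choose distinct primes $\ell_0,\dots,\ell_{K-1}\in[K,K^2]$.

We cut the string into blocks of length $W$, with $K$ blocks to a row. Given \emph{slopes} $a\in\prod_h\mathbb Z_{\ell_h}$ and an \emph{offset} $b\in[W]$, define
\[
f_{a,b}(x)=\chi_{\ell_h}(x-a_hi),\qquad\text{where }\Big\lfloor\frac{x+b}W\Big\rfloor=iK+h\text{ and }h\in[K].
\]
The offset is $b=\sum_{t=1}^Qb_tW/M^t$, with independent uniform digits $b_t\in[M]$.

The negative distribution is $f_{a,b}$ with $a$ uniform. For the positive distribution, let $c$ be the largest power of two with $c(P+1)\le r$, so that $c\ge D^{0.45}/4$. Choose an integer $p\in[cP,cP+c)$ uniformly, and let the slopes be
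\[
a(p)_h=p\,c^{-1}\bmod\ell_h.
\]
The positive string is $f'(x)=f_{a(p),b}(x\bmod p)$, which lies in $\Per_{\le r}$.

The following three lemmas show that no $Q$-query algorithm is a $(1/50)$-tester. The first two compare acceptance probabilities, averaged over the stated random choices.

\begin{lemma}\label{lem:hybrid}
For fixed $p$ and random $b$, a $Q$-query algorithm accepts $f'$ and $f_{a(p),b}$ with probabilities that differ by $o(1)$.
\end{lemma}

\begin{lemma}\label{lem:crt}
For fixed $b$, random $p$ and uniform $a$, a $Q$-query algorithm accepts $f_{a(p),b}$ and $f_{a,b}$ with probabilities that differ by $o(1)$.
\end{lemma}

\begin{lemma}\label{lem:far}
For fixed $b$ and uniform $a$, the string $f_{a,b}$ is $(1/50)$-far from $\Per_{\le r}$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hybrid}]
The two strings differ only near block boundaries. An algorithm can look for a boundary by binary search, so we reveal one digit of $b$ per query. This combines the hybrid argument of~\cite{BBBV} with the approach of lower bounds for ordered search~\cite{Amb}.

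Write $a=a(p)$, $p=cP+v$ and $x=x_0+kp$ with $x_0\in[p]$. Then $0\le kv\le n/P\le w$. Suppose that $(x+b-w,x+b]$ contains no multiple of $W$. Then the block of $x_0$ has the same index $h$ as the block of $x$, and lies $kc$ rows earlier. Since $p\equiv a_hc\pmod{\ell_h}$, it follows that $f'(x)=f_{a,b}(x)$.

Let $b^{(t)}$ be the offset formed from the first $t$ digits, so $0\le b-b^{(t)}<W/M^t$. Recall that $w\le W/M^t$. By the previous paragraph,
\[
f'(x)=f_{a,b}(x)=f_{a,b^{(t)}}(x)
\]
unless $x+b^{(t)}$ is within $W/M^t$ of a multiple of $W$. For fixed $x,b_1,\dots,b_{t-1}$, this exception occurs for at most 3 values of $b_t$.

Consider the run in which query $t$ is answered by $f_{a,b^{(t)}}$. Its state before query $t$ depends only on $a$ and $b_1,\dots,b_{t-1}$. So the expected squared amplitude of that query on exceptional positions is at most $3/M$. By the triangle inequality over the queries, its final state is within expected distance $2Q\sqrt{3/M}=o(1)$ of the final state on $f'$. The same holds for $f_{a,b}$.
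\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crt}]
Each letter of $f_{a,b}$ depends on one slope. Expand the acceptance probability in the characters of $\prod_h\mathbb Z_{\ell_h}$. Only characters involving at most $2Q$ coordinates occur. There are at most $K^{6Q}$ of these, and each coefficient has absolute value at most 1.

A nontrivial such character has mean zero for uniform $a$. At $a(p)$ it equals $e(pj/m)$, where $m\le K^{4Q}$ and $j/m\notin\mathbb Z$. Its mean over $c$ consecutive values of $p$ is at most $m/(2c)$ in absolute value. The two probabilities therefore differ by at most $K^{10Q}/c\le D^{0.1}/c=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Write $f=f_{a,b}$. By Lemma~\ref{lem:dist}$(ii)$, it suffices to find, for each $u\in(r/2,r]$, a multiple $d\le n/2$ with $\Delta_f(d)\ge1/12-o(1)$. Incomplete rows are negligible because $P=o(n)$. On an interval of length at least $W/2$, the position is almost uniform modulo the product of any two of the primes. We distinguish two cases.

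\begin{itemize}
\item \textbf{Some multiple $d\le n/2$ of $u$ is at distance at least $W/2$ from $P\mathbb Z$.}
In every block, the shift by $d$ moves an interval of length at least $W/2$ into a block with a different prime. On that interval the letters disagree with frequency at least $1/3-o(1)$. So $\Delta_f(d)\ge1/6-o(1)$, whatever the slopes are.

\item \textbf{Every such multiple is at distance less than $W/2$ from $P\mathbb Z$.}
Write $u=c'P+v'$ with $|v'|<W/2$. Since $W\le P/2$, induction gives $|jv'|<W/2$ for all $j\le\lfloor n/(2u)\rfloor$. Hence $|v'|\le2Wr/n\le2D^{0.55}$. Also $1\le c'\le\sqrt D+1$, so at most $D^2$ values of $u$ fall into this case.

Fix one of them. At most $\log c'/\log K\le K/4$ of the primes divide $c'$. For the other primes, the events $u\equiv a_hc'\pmod{\ell_h}$ are independent, and each has probability at most $1/K$. The probability that at least $K/4$ of them occur is at most $2^KK^{-K/4}=o(D^{-2})$.

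So with probability $1-o(1)$, every $u$ in this case has $u\not\equiv a_hc'\pmod{\ell_h}$ for at least $K/2$ indices $h$. In a block with such an index, the shift by $u$ moves an interval of length at least $W/2$ into the block with the same index, $c'$ rows later. It changes the argument of $\chi_{\ell_h}$ by the nonzero residue $u-a_hc'$. By~\eqref{eq:chi}, $\Delta_f(u)\ge\frac12\cdot\frac12\cdot\frac13-o(1)$.\qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{thm:oneone}}\label{sec:oneone}

Kutin~\cite{Kut} showed that deciding whether $h:[r]\to[r]$ is one-to-one or four-to-one takes $\Omega(r^{1/3})$ quantum queries. Put $f(x)=h(x\bmod r)$. If $h$ is one-to-one, then $f\in\mathcal P_{r/2,r}$.

If $h$ is four-to-one, then $f$ uses only $r/4$ letters. A string in $\mathcal P_{r/2,r}$ uses each letter at most $2n/r+1$ times, so it agrees with $f$ in at most $n/2+r/4\le5n/8$ positions. Thus $f$ is $(3/8)$-far from $\mathcal P_{r/2,r}$, and a tester would solve the collision problem for $h$. \qed

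\section{Summary and Open Problems}

For fixed $\epsilon\le1/50$ and $r\le\min\{n/2,n^{1-\delta}\}$, we determined the quantum query complexity of testing $\Per_{\le r}$ up to a constant factor. Letters that repeat within a period account for the term $\sqrt{\kappa(r)}$. Periods beyond $\sqrt n$ account for the term $\kappa(r^2/n)$.

Our bounds are not known to be tight when $r=n^{1-o(1)}$. In that range, Theorem~\ref{thm:lower} and Lemma~\ref{lem:list} place the complexity between $\Omega(\log n/\log\log n)$ and $O(\log n)$. Does testing $\Per_{\le n/2}$ require $\Omega(\log n)$ queries? We have also not determined the dependence on $\epsilon$. Finally, we counted only queries, and it would be interesting to know whether Theorem~\ref{thm:upper} can be achieved in time polylogarithmic in $n$.

\end{document}
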